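\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\independent}{\perp\!\!\!\perp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Arms}{\mathcal{E}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\an}{\operatorname{an}}

\title{What finite experiments can falsify in a causal model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Separable effects are advocated because their identifying assumptions can be falsified in a future randomized trial. That argument treats the distribution in each trial arm as known. We determine what can be falsified from finitely many subjects by a test that controls its type I error. We allow any causal directed acyclic graph with finite-valued, continuous and unmeasured variables, finitely many arms whose assignment rules are continuous in total variation, and any choice of edges along which the mechanisms have a given modulus of continuity. The falsifiable content of such a model is exactly a second causal model, in which each continuous variable has an unmeasured companion that is passed along every edge not assumed continuous. Against distributions that have densities and belong to this relaxed model, no valid test has power above its level, at any sample size. Against every distribution outside it, a single valid test has power tending to one exponentially fast. The relaxed model also determines how far uniformly valid confidence sets for weakly continuous parameters can shrink. For observational data, we obtain a necessary and sufficient d-separation criterion for a conditional independence to be falsifiable. As an application, we determine which mechanisms must be restricted before a four-arm trial can falsify the outcome condition used to identify conditional separable effects.
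\end{abstract}

\maketitle

\section{Introduction}

Investigators often use a completed trial to predict the effect of a treatment that nobody has received. Suppose that a chemotherapy prolongs life but causes nausea, and that we want to know the quality of life of survivors under a modified drug. Stensrud et al.\ \cite{cse} formalize this question through the \emph{conditional separable effects}. Their main argument for these estimands over principal stratum effects is that the identifying assumptions can be falsified by a trial of the modified treatments. The same standard is used to distinguish single-world from cross-world assumptions in mediation analysis \cite{rr,rrs}.

The argument shows that the assumptions restrict the distribution of a future trial. It does not show that a trial of finite size can detect a violation. With continuous covariates these are different matters. Shah and Peters \cite{shah} proved that a valid test of independence given a continuous variable has no power against any alternative with a density.

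Their theorem does not tell us which parts of a causal model remain falsifiable. Marginal independence can be tested. Conditional independence can be tested under smoothness \cite{neykov}, or when one conditional law is known \cite{candes}. Moreover, a causal model asserts many statements at once, and their conjunction can have testable consequences that none has alone.

Here we give an exact answer. In a finite experiment, a causal model with continuous variables has the same empirical content as an explicit model with additional \emph{unmeasured} variables. An assumption of smoothness along an edge has the effect of deleting an arrow from one of these unmeasured variables. Questions about the existence of valid tests and confidence sets therefore become questions about a hidden variable graph.

Section \ref{sec:contribution} summarizes what is new. Section \ref{sec:model} defines the data and the model, and Section \ref{sec:challenge} illustrates the difficulty. Section \ref{sec:relaxed} introduces the relaxed model. Section \ref{sec:main} gives the main theorem and its graphical consequences, and Section \ref{sec:estimation} treats confidence sets. Section \ref{sec:example} returns to conditional separable effects, and Section \ref{sec:discussion} discusses limitations. Proofs are in the appendices.

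\section{Contribution of this work}\label{sec:contribution}

Earlier impossibility theorems concern particular problems, such as one conditional independence \cite{shah,neykov}, instrument validity \cite{gunsilius}, or covariate adjustment \cite{ritov}. To our knowledge, there has been no description of the falsifiable implications of a general causal graph with continuous variables.

Theorem \ref{thm:main} provides one, jointly for observational and experimental arms and for any pattern of smoothness assumptions of the form given below. It has two directions. Every law with densities in the relaxed model is indistinguishable from the original model, and no other law is. The second direction requires a compactness theorem for causal models whose mechanisms have no regularity in some of their arguments. Theorem \ref{thm:ci} is the corresponding result for confidence sets.

\section{Observed data and model}\label{sec:model}

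Let $\G$ be a directed acyclic graph on a finite set $V$, with a fixed topological order. Each variable $X_v$ is of one of three kinds. It is \emph{finite} if it is measured and has finitely many values, at least two. It is \emph{continuous} if it is measured and takes values in a cube $[0,1]^{d_v}$. Otherwise it is \emph{unmeasured} and takes values in $[0,1]$, which can code any standard Borel space. The \emph{mechanism} of $v$ is a Markov kernel $\kappa_v$ giving the law of $X_v$ from the values of its parents $\pa(v)$.

Each edge is \emph{regular} or \emph{free}. Edges out of finite variables are regular, and edges out of unmeasured variables are free. The investigator decides the status of each edge out of a continuous variable. Write $z$ for the values of the regular parents of $v$, and $x_F$ for the values of its free parents $F(v)$. We assume that
\begin{equation}\label{eq:regular}
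\TV\{\kappa_v(\cdot\mid z,x_F),\kappa_v(\cdot\mid z',x_F)\}\le\omega(\|z-z'\|_\infty)
\end{equation}
whenever $z$ and $z'$ agree in their finite coordinates. Here $\TV$ is total variation distance, and $\omega$ is a given continuous, concave, strictly increasing function with $\omega(0)=0$. If all edges out of continuous variables are free, \eqref{eq:regular} is vacuous and we have the usual nonparametric model.

The investigator may also impose a strong form of positivity. For a given $\Gamma>1$ and a possibly empty set of edges $u\to v$ with $u$ finite, we assume that
\begin{equation}\label{eq:overlap}
\kappa_v(\cdot\mid z,x_F)\le\Gamma\,\kappa_v(\cdot\mid z',x_F)
\quad\text{if $z$ and $z'$ differ only at $u$.}
\end{equation}

An experiment has a finite set $\Arms$ of arms. In arm $e$, a specified set of measured variables follow \emph{rules} instead of their mechanisms. A rule $g_{v,e}$ is a kernel from the measured predecessors of $v$ to $X_v$ that is continuous in total variation. For continuous $v$, it either sets $X_v$ to a specified constant or has a Lebesgue density at every input. All other variables follow their mechanisms, which are the same in every arm. An observational study is one arm without rules.

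The collection $g$ of rules belongs to a given set that is compact for uniform convergence in total variation. In a pure randomized design this set has one element. Larger sets accommodate working models. For example, to impose a compact parametric model on a variable, we let it follow a rule from that model in every arm.

The \emph{model} $\M$ is the set of families $P=(P_e)_{e\in\Arms}$ of laws of the measured variables that arise in this way. The submodel $\M_+$ consists of families whose mechanisms have densities that are bounded and bounded away from zero. We say that any family $P$ \emph{has densities} if each $P_e$ is absolutely continuous with respect to the product of counting measures, Lebesgue measures and, for variables set to constants, the corresponding point masses.

We observe $n$ independent subjects in each arm. A family $P$ is \emph{refutable} if, for every $\alpha\in(0,1)$, there are tests of level $\alpha$ over $\M$ whose power at $P$ tends to one. It is \emph{irrefutable} if, for all $n$ and $\alpha$, every test of level $\alpha$ over $\M_+$ rejects under $P$ with probability at most $\alpha$. Tests may be randomized.

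\section{Challenges in falsifying assumptions with a finite trial}\label{sec:challenge}

Consider the graph $A\to L\to Y$, where $A$ is a fair coin and $L$ has an even number $N$ of values. Suppose that in truth $L$ is uniform and independent of $A$, while $Y=A$. The graph is then badly wrong.

Now choose half of the values of $L$ at random and call this set $S$. Let $L$ be uniform on $S$ if $A=1$ and uniform on its complement otherwise, and put $Y=I(L\in S)$. For every $S$ this law obeys the graph. Average over $S$, and condition on the treatments of $n$ subjects and on the absence of ties in $L$. The data then have the same distribution as under the truth. Each pair of subjects is tied with probability $1/N$ under either law, so a valid test has power at most $\alpha+n^2/N$.

With thirty binary covariates and a thousand subjects, this is less than $\alpha+0.001$. The covariate carries a message from $A$ to $Y$ that the analyst cannot read. A continuous covariate can do this at every sample size. Our main result says that such messages account for every failure of falsifiability.

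\section{The relaxed model}\label{sec:relaxed}

Give each continuous variable $X_v$ an unmeasured real-valued \emph{companion} $U_v$, and change the data generating process as follows.
\begin{enumerate}[1.]
\item The mechanism of $v$ generates the pair $(X_v,U_v)$. Conditions \eqref{eq:regular} and \eqref{eq:overlap} apply to the law of this pair.
\item A child along a free edge reads $(X_v,U_v)$. A child along a regular edge, and any rule, reads only $X_v$.
\item If a rule draws $X_v$ from a density, then $U_v$ is independent uniform noise on $(0,1)$. If it sets $X_v$ to a constant, then $U_v=0$.
\end{enumerate}
The \emph{relaxed model} $\M^\dagger$ is the resulting set of families of laws of the measured variables.

For observational data, the relaxed model has a simple graph $\G^\dagger$. For each continuous $v$, add an unmeasured vertex $v^*$ and an edge $v^*\to v$. Write $v^*=v$ for all other vertices. Replace each free edge $u\to v$ by $u^*\to v^*$, and each regular edge $u\to v$ by $u\to v^*$. Thus, along free edges, a continuous variable is treated as a proxy for an unmeasured cause.

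\section{Falsifiability conditions}\label{sec:main}

Choose a sequence $(e_j,f_j)_{j\ge1}$ of arms and continuous $[0,1]$-valued functions of the measured variables, such that the functions paired with each arm are uniformly dense among all such functions. Then
\[
d(P,P')^2=\sum_{j\ge1}2^{-j}\Big(\int f_j\,dP_{e_j}-\int f_j\,dP'_{e_j}\Big)^2
\]
defines a metric for weak convergence in every arm. Let $\hat P$ be the family of empirical laws, and put $r_n=\{1+\sqrt{2\log(1/\alpha)}\}/(2\sqrt n)$.

\begin{theorem}\label{thm:main}
In the setting of Section \ref{sec:model}, the following hold.
\begin{enumerate}[(a)]
\item $\M^\dagger$ is the weak closure of $\M$, and also of $\M_+$.
\item Every $P\in\M^\dagger$ that has densities is irrefutable.
\item The test that rejects when $d(\hat P,\M)>r_n$ has level $\alpha$ over $\M$ for every $n$. If $P\notin\M^\dagger$, then $\Delta=d(P,\M)>0$, and the probability that this test fails to reject under $P$ is at most
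\[
\exp\{-2n(\Delta-2r_n)_+^2\}.
\]
\end{enumerate}
\end{theorem}

Hence a family with densities is either refutable or irrefutable, according to its membership in $\M^\dagger$. Sequential sampling and adaptive allocation to the arms do not change this. Rejection within the first $n$ subjects is a test based on at most $n$ subjects per arm, so (b) bounds its probability by $\alpha$ for every $n$.

Two examples, both without \eqref{eq:overlap}, show how the theorem is used. First, in an instrumental variable model with a finite instrument, a continuous treatment and a free edge from treatment to outcome, the companion can carry the outcome itself. Every law with a density is therefore irrefutable. This is a testing version of the result conjectured by Pearl \cite{pearl} and proved by Gunsilius \cite{gunsilius}.

Second, consider the graph with edges $A\to M\to Y$ and $A\to Y$, where $A$ is finite. The absence of mediator--outcome confounding is regarded as testable by randomizing $M$ \cite[Section 2.6]{rrs}. If $M$ is continuous and $M\to Y$ is free, its companion can tell the mechanism of $Y$ whether $M$ was assigned. The relaxed model then imposes no relation between the observational and experimental laws of $Y$ given $(A,M)$. If the edge is regular, these conditional laws must have a common version, and any violation is refutable.

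\subsection{Graphical criteria}

The next two results concern a single arm without rules.

\begin{corollary}\label{cor:dsep}
\begin{enumerate}[(a)]
\item Let $V_1,V_2,V_3$ be disjoint sets of measured vertices. If $V_3$ d-separates $V_1$ and $V_2$ in $\G^\dagger$, then every law that violates $X_{V_1}\independent X_{V_2}\mid X_{V_3}$ is refutable. Otherwise, some law with a density violates this independence and is irrefutable.
\item Suppose that all variables are measured. Let $C(v)$ consist of $v$ and the vertices joined to it by a path of free edges, in either direction, that uses no vertex later than $v$. Every violation of the Markov property of $\G$ is refutable if and only if
\begin{equation}\label{eq:full}
C(v)\cup\pa(C(v))\subseteq\{v\}\cup\pa(v)\quad\text{for every }v.
\end{equation}
\end{enumerate}
\end{corollary}

For example, let $L$ be continuous. In $A\leftarrow L\to Y$, regularity of either edge makes $A\independent Y\mid L$ falsifiable. In $A\to L\to Y$, the edge $L\to Y$ must be regular.

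\begin{corollary}\label{cor:roots}
Suppose that all variables are continuous and all edges are free. A law with a density is irrefutable if and only if it can be generated from independent variables $\xi_r$, one for each root $r$ of $\G$, with each $X_v$ a function of those $\xi_r$ for which $r$ is $v$ or an ancestor of $v$. In particular, a graph with one root cannot be falsified by any law with a density. Two such graphs have the same irrefutable laws with densities if and only if they imply the same pairwise marginal independences.
\end{corollary}

Independence statements nevertheless do not exhaust the falsifiable content. Take $1\to2\leftarrow3\to4\leftarrow5$ with scalar continuous variables and free edges, and put $B_v=I(X_v>1/2)$. By the Markov property for bidirected graphs \cite{richardson}, the d-separations of $\G^\dagger$ amount to
\[
X_1\independent(X_3,X_4,X_5),\qquad X_5\independent(X_1,X_2,X_3).
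\]
When $B_1$ and $B_5$ are fair, the representation in Corollary \ref{cor:roots} also implies the Bell inequality $\Pr(B_2\oplus B_4=B_1B_5)\le3/4$ \cite{chsh}, where $\oplus$ is addition modulo two. Following \cite{pr}, let $B_1,B_2,B_3,B_5$ be independent fair bits and $B_4=B_2\oplus B_1B_5$. Draw each $X_v$ uniformly from its half of $[0,1]$. This law satisfies both independences, but it violates the inequality and is refutable.

\subsection{Related works on testability}

Kraft \cite{kraft} characterized the existence of nontrivial tests through the total variation distance between convex hulls. Bertanha and Moreira \cite{bertanha} relate impossible inference to weak approximation. These general principles leave open the computation of the relevant closure in a given model. Our proof of Theorem \ref{thm:main}(b) builds on the device of hiding information in the fine structure of a continuous variable, which is used in \cite{ritov,shah,neykov}.

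For finite measured variables, Evans \cite{evans} characterized the equality constraints of hidden variable graphs, and Rosset et al.\ \cite{rosset} bounded the number of hidden states that are needed. The networks in Corollary \ref{cor:roots} are correlation scenarios in the sense of Fritz \cite{fritz}, and the equivalence relation there was studied in \cite{textor}. Our compactness argument makes independent copies of noise variables, as in the inflation technique \cite{wolfe,navascues}, and takes limits of exchangeable arrays, as in the theory of graph limits \cite{diaconis}. We combine these ideas with a change of measure that preserves \eqref{eq:regular}, \eqref{eq:overlap} and the sharing of mechanisms across arms.

\section{Estimation}\label{sec:estimation}

Suppose that data come only from a subset $\Arms_0$ of the arms. The remaining arms represent interventions that have not been performed. Let $\psi$ be a weakly continuous real function of the whole family, such as a mean outcome in an unobserved arm. Its identified set \emph{in the relaxed model} is
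\[
\Psi(P)=\{\psi(P'):P'\in\M^\dagger,\ P'_e=P_e\text{ for all }e\in\Arms_0\}.
\]
A confidence set is \emph{honest} over a model if it covers $\psi$ with probability at least $1-\alpha$ under every member. Define $d_0$ as $d$, with the sum restricted to $e_j\in\Arms_0$.

\begin{theorem}\label{thm:ci}
Suppose that $P\in\M^\dagger$ has densities in the observed arms.
\begin{enumerate}[(a)]
\item For every $n$, a closed confidence set that is honest over $\M_+$ contains each given point of $\Psi(P)$ with probability at least $1-\alpha$ under $P$.
\item The set $\hat\Psi_n=\{\psi(P'):P'\in\M^\dagger,\ d_0(\hat P,P')\le r_n\}$ is honest over $\M^\dagger$. For every $\epsilon>0$, it lies in the $\epsilon$-neighborhood of $\Psi(P)$ with probability tending to one under $P$.
\end{enumerate}
\end{theorem}

For $\alpha<1/2$, honest confidence sets can therefore shrink to a point at $P$ exactly when the relaxed model identifies $\psi$ there. Robins and Ritov \cite{ritov} showed that covariate adjustment cannot be uniformly consistent without smoothness, although weighting by a known propensity score can be; see also \cite{aronow,maclaren}. In our terms, the companion of the covariate is an unmeasured confounder in the first case. In the second it is not, because a rule cannot read it.

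\section{Example: conditional separable effects}\label{sec:example}

Consider the four-arm trial of \cite{cse}, which assigns binary components $A_Y$ and $A_D$ and records
\[
L_0,D_1,L_1,\dots,L_K,D_{K+1},Y.
\]
The covariates $L_k$ are continuous, the $D_k$ indicate death, and $Y$ is binary. Each variable in this list has all earlier ones as parents. In addition, $A_D$ is a parent of all of them except $L_0$ and $Y$, and $A_Y$ is a parent of $Y$ only. We may impose \eqref{eq:overlap} on the edges out of $A_D$. The graph implies the dismissible component conditions of \cite{cse}, including
\begin{equation}\label{eq:dismissible}
Y\independent A_D\mid A_Y,\ \overline D_{K+1}=0,\ \overline L_K.
\end{equation}

Variables after the first death are undefined. We let the analyst overwrite them with independent uniform noise, and take working models to be uniform there. This operation maps the model into itself and adds no information to the actual record. Both theorems therefore apply to the truncated data.

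Call a variable \emph{modelled} if it follows a rule from a compact family with positive densities, where the rule is the same in all arms and does not read $A_Y$. Call it \emph{unrestricted} if it follows a mechanism and all edges into it from covariates are free.

\begin{corollary}\label{cor:cse}
Suppose that each of $D_1,L_1,\dots,L_K,D_{K+1}$ is modelled or unrestricted, and that the edges from covariates into $Y$ are all regular or all free. For $\alpha<1/2$, the following are equivalent.
\begin{enumerate}[(i)]
\item The edges into $Y$ are regular, or all of $D_1,L_1,\dots,L_K,D_{K+1}$ are modelled.
\item Every four-arm family that violates \eqref{eq:dismissible} is refutable.
\item From the two arms with $A_Y=A_D$, there are honest confidence sets for
\[
\psi=\E\{Y\,I(\overline D_{K+1}=0)\mid A_Y=1,A_D=0\}
\]
whose diameter tends to zero in probability under every member of $\M$ with positive densities for the record in those two arms.
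\end{enumerate}
\end{corollary}

The parameter $\psi$ is the only part of the conditional separable effect at $a_D=0$ that is not directly observed in the two-arm trial. The two alternatives in (i) parallel the two working models of the doubly robust estimator in \cite{cse}. Among the assumptions considered here, there is no third option. If neither holds, some violations of \eqref{eq:dismissible} escape every valid test in the future trial, even under strong positivity.

\section{Discussion}\label{sec:discussion}

When all measured variables are finite, $\M^\dagger=\M$, and the usual argument for falsifiability is correct for sufficiently large trials. With continuous variables, a finite experiment tests the relaxed model. A claim that a causal assumption is falsifiable should therefore name the smoothness assumptions or working models on which it relies. A rejection then speaks against these and the graph jointly. A trial of a modified treatment retains its main advantage, which is that it estimates the mean outcome among survivors under that treatment directly.

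Our results have several limitations. They concern error control at each sample size, rather than pointwise asymptotic validity. The impossibility statements require densities. The test in Theorem \ref{thm:main} establishes what is statistically possible, and we do not claim that it is easy to compute. Finally, our rules exclude experiments that copy an exact continuous value from one subject to another, or that shift its natural value. Such experiments could transmit a companion and need a separate analysis.

\begin{thebibliography}{99}
\bibitem{cse} M.~J. Stensrud, J.~M. Robins, A.~Sarvet, E.~J. Tchetgen Tchetgen and J.~G. Young. Conditional separable effects. \emph{J. Amer. Statist. Assoc.}, 118, 2023.
\bibitem{rr} J.~M. Robins and T.~S. Richardson. Alternative graphical causal models and the identification of direct effects. In \emph{Causality and Psychopathology}. Oxford University Press, 2011.
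\bibitem{rrs} J.~M. Robins, T.~S. Richardson and I.~Shpitser. An interventionist approach to mediation analysis. arXiv:2008.06019.
\bibitem{shah} R.~D. Shah and J.~Peters. The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.}, 48, 2020.
\bibitem{neykov} M.~Neykov, S.~Balakrishnan and L.~Wasserman. Minimax optimal conditional independence testing. \emph{Ann. Statist.}, 49, 2021.
\bibitem{candes} E.~Cand\`es, Y.~Fan, L.~Janson and J.~Lv. Panning for gold: model-X knockoffs for high dimensional controlled variable selection. \emph{J. R. Stat. Soc. B}, 80, 2018.
\bibitem{gunsilius} F.~F. Gunsilius. Nontestability of instrument validity under continuous treatments. \emph{Biometrika}, 108, 2021.
\bibitem{ritov} J.~M. Robins and Y.~Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.}, 16, 1997.
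\bibitem{pearl} J.~Pearl. On the testability of causal models with latent and instrumental variables. In \emph{Uncertainty in Artificial Intelligence}, 1995.
\bibitem{richardson} T.~S. Richardson. Markov properties for acyclic directed mixed graphs. \emph{Scand. J. Statist.}, 30, 2003.
\bibitem{chsh} J.~F. Clauser, M.~A. Horne, A.~Shimony and R.~A. Holt. Proposed experiment to test local hidden-variable theories. \emph{Phys. Rev. Lett.}, 23, 1969.
\bibitem{pr} S.~Popescu and D.~Rohrlich. Quantum nonlocality as an axiom. \emph{Found. Phys.}, 24, 1994.
\bibitem{kraft} C.~Kraft. Some conditions for consistency and uniform consistency of statistical procedures. \emph{Univ. California Publ. Statist.}, 2, 1955.
\bibitem{bertanha} M.~Bertanha and M.~J. Moreira. Impossible inference in econometrics: theory and applications. \emph{J. Econometrics}, 218, 2020.
\bibitem{evans} R.~J. Evans. Margins of discrete Bayesian networks. \emph{Ann. Statist.}, 46, 2018.
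\bibitem{rosset} D.~Rosset, N.~Gisin and E.~Wolfe. Universal bound on the cardinality of local hidden variables in networks. \emph{Quantum Inf. Comput.}, 18, 2018.
\bibitem{fritz} T.~Fritz. Beyond Bell's theorem: correlation scenarios. \emph{New J. Phys.}, 14, 2012.
\bibitem{textor} J.~Textor, A.~Idelberger and M.~Li\'skiewicz. Learning from pairwise marginal independencies. In \emph{Uncertainty in Artificial Intelligence}, 2015.
\bibitem{wolfe} E.~Wolfe, R.~W. Spekkens and T.~Fritz. The inflation technique for causal inference with latent variables. \emph{J. Causal Inference}, 7, 2019.
\bibitem{navascues} M.~Navascu\'es and E.~Wolfe. The inflation technique completely solves the causal compatibility problem. \emph{J. Causal Inference}, 8, 2020.
\bibitem{diaconis} P.~Diaconis and S.~Janson. Graph limits and exchangeable random graphs. \emph{Rend. Mat. Appl.}, 28, 2008.
\bibitem{aronow} P.~M. Aronow, J.~M. Robins, T.~Saarinen, F.~S\"avje and J.~Sekhon. Nonparametric identification is not enough, but randomized controlled trials are. arXiv:2108.11342.
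\bibitem{maclaren} O.~J. Maclaren and R.~Nicholson. What can be estimated? Identifiability, estimability, causal inference and ill-posed inverse problems. arXiv:1904.02826.
\bibitem{kallenberg} O.~Kallenberg. \emph{Probabilistic Symmetries and Invariance Principles}. Springer, 2005.
\bibitem{meek} C.~Meek. Strong completeness and faithfulness in Bayesian networks. In \emph{Uncertainty in Artificial Intelligence}, 1995.
\end{thebibliography}

\appendix

\section{Limits of the model belong to the relaxed model}\label{app:closure}

We repeatedly use the following coupling bound. Replacing the kernel of one variable changes the law of an arm, in total variation, by at most the expected distance between the two kernels at their inputs. Replacing several kernels changes it by at most the sum of their uniform distances.

We also use the Aldous--Hoover theorem \cite[Corollary 7.23]{kallenberg}. Let $T$ be finite, and let $(W(i))_{i\in\mathbb N^T}$ be an array with values in a standard Borel space. Suppose that its law is invariant under separate permutations of each index. Then it has the law of
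\begin{equation}\label{eq:ah}
W(i)=h\big((\xi_{S,i_S})_{S\subseteq T}\big)
\end{equation}
for a Borel function $h$ and independent uniform variables $\xi_{S,i_S}$.

\begin{proposition}\label{prop:closure}
If $P^m\in\M$ and $d(P^m,P)\to0$, then $P\in\M^\dagger$.
\end{proposition}

\begin{proof}
Along a subsequence, the rules of $P^m$ converge uniformly to an admissible collection $g$. By the coupling bound, we may assume that every $P^m$ uses $g$.

\emph{Step 1: versions.} Define the version $t_e(v)$ of vertex $v$ in arm $e$ recursively.
\begin{itemize}
\item If $v$ follows its mechanism, $t_e(v)=(v,(t_e(u))_{u\in F(v)})$. The versions $t_e(u)$ are its parents.
\item If $v$ is continuous and is set to the constant $x$, then $t_e(v)=(v,x)$. We call this version constant.
\item If $v$ follows any other rule, $t_e(v)=(v,\mathrm{rule})$.
\end{itemize}
Versions of the last two kinds have no parents. Let $T$ be the finite set of nonconstant versions, ordered so that parents come first. Let $\an(t)\subseteq T$ consist of $t$ and its nonconstant ancestors. Thus $t$ is the last element of $\an(t)$.

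Each $t\in T$ has a compact input space $Z_t$. For a mechanism, the input is the value of the regular parents. For a rule, it is an arm in which this version occurs, together with the value of the measured predecessors. Inputs with different arms or finite coordinates are at distance one. Write $k^m_t(\cdot\mid z,x_F)$ for the mechanism or rule that generates this version under $P^m$. Choose a dense sequence $z_1,z_2,\dots$ in $Z_t$, with repetitions allowed, that is closed under changes of finite coordinates.

\emph{Step 2: a reference network.} Generate all versions together, drawing $X_t$ from
\[
\bar k^m_t(\cdot\mid x_F)=\sum_{j\ge1}2^{-j}k^m_t(\cdot\mid z_j,x_F),
\]
where $x_F$ contains the values of the parents of $t$. Let $\ell_{t,j}\in[0,2^j]$ be a jointly measurable density of $k^m_t(\cdot\mid z_j,x_F)$ with respect to $\bar k^m_t(\cdot\mid x_F)$, evaluated at $X_t$. The variable $W_t=(X_t,(\ell_{t,j})_j)$ takes values in a compact metric space that does not depend on $m$. It can be written as a function of independent uniform noises $(\epsilon_s)_{s\in\an(t)}$. For a rule version, the law of $W_t$ does not depend on $m$.

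For a mechanism version $t$, we have
\begin{equation}\label{eq:constraints}
\E\{\varphi(W_t)\mid(\epsilon_s)_{s\ne t}\}\le0
\end{equation}
for each of the following countably many bounded continuous functions $\varphi$:
\[
\pm(\ell_{t,j}-1),\qquad
|\ell_{t,j}-\ell_{t,j'}|-2\omega(\|z_j-z_{j'}\|_\infty),\qquad
(\ell_{t,j}-\Gamma\ell_{t,j'})_+.
\]
The second and third are included for the pairs covered by \eqref{eq:regular} and \eqref{eq:overlap}, respectively.

\emph{Step 3: passage to the limit.} Take independent copies $\epsilon_{s,1},\epsilon_{s,2},\dots$ of each noise. For $i\in\mathbb N^T$, let $W(i)=(W_t(i))_{t\in T}$ be computed from $(\epsilon_{s,i_s})_s$. By compactness, these arrays converge in law along a subsequence of $m$. The following properties pass to the limit:
\begin{enumerate}[(1)]
\item The array is separately exchangeable.
\item $W_t(i)=W_t(i')$ whenever $i$ and $i'$ agree on $\an(t)$.
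\item $W(1,\dots,1)$ and $W(2,\dots,2)$ are independent.
\item If $\bar\varphi_J$ averages $\varphi(W_t(i))$ over $i_t=1,\dots,J$, with all other indices equal to one, then $\E(\bar\varphi_J)_+^2\le\|\varphi\|_\infty^2/J$.
\end{enumerate}
Property (4) holds before the limit because, given the other noises, the terms are independent with nonpositive mean by \eqref{eq:constraints}.

Represent the limit by \eqref{eq:ah}, and abbreviate the entries at $i=(1,\dots,1)$ by $W$ and $\xi_S$. Changing all indices outside $\an(t)$ replaces exactly the $\xi_S$ with $S\not\subseteq\an(t)$ by independent copies. By (2), $W_t$ is therefore almost surely a function of $(\xi_S)_{S\subseteq\an(t)}$. By (4) and Jensen's inequality, letting $J\to\infty$,
\begin{equation}\label{eq:limitconstraints}
\E\{\varphi(W_t)\mid(\xi_S)_{S\not\ni t}\}\le0.
\end{equation}
The two entries in (3) are conditionally independent and identically distributed given $\xi_\varnothing$. Their independence forces $\E\{f(W)\mid\xi_\varnothing\}$ to have variance zero for every continuous $f$. We can thus fix a value of $\xi_\varnothing$ without changing the law of $W$ or losing any of these almost sure properties.

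Put $\zeta_t=(\xi_S:\max S=t)$. The $\zeta_t$ are independent and uniform on cubes, and $W_t$ is a function of $\zeta_{\an(t)}$. A subset of $\an(t)$ contains $t$ exactly when its last element is $t$. Hence \eqref{eq:limitconstraints} becomes
\begin{equation}\label{eq:integrated}
\int\varphi\{W_t(\zeta_{\an(t)})\}\,d\zeta_t\le0
\quad\text{for almost every }\zeta_{\an(t)\setminus\{t\}}.
\end{equation}

\emph{Step 4: relaxed mechanisms.} Let $t$ be a mechanism version. By \eqref{eq:integrated}, each $\ell_{t,j}$ is a probability density in $\zeta_t$, and these densities satisfy \eqref{eq:regular} and \eqref{eq:overlap} at the inputs $z_j$. On the exceptional null set, replace all of them by one. Extend them by continuity in $L^1$ to densities $\ell_{t,z}$ for all $z\in Z_t$. This gives a kernel that satisfies both conditions. It is jointly measurable because it is continuous in $z$ and measurable in its other arguments.

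Given $z$ and $\zeta_{\an(t)\setminus\{t\}}$, the vertex draws $\zeta_t$ with density $\ell_{t,z}$. If it is measured, it outputs $X_t(\zeta_{\an(t)})$. If it is continuous, it also stores $(t,\zeta_{\an(t)})$ in its companion, coded as a number in $(1,2)$. If it is unmeasured, it stores this information in its value.

Now let $t$ be a rule version. The law of $W_t$ was unchanged in the limit. Thus each $\ell_{t,j}$ is a function of $X_t$, and weighting by it gives $X_t$ the law prescribed by $g$ at $z_j$. By continuity of $g$, the same holds for the $L^1$ limits $\ell_{t,z}$. The conditional law of $\zeta_t$ given $X_t$ is the same under all these weights. For a continuous vertex $v$, we can therefore generate $\zeta_t$ as a fixed function of $X_v$ and its uniform companion $U_v$. Each free child can compute this function. A finite vertex has no free children.

A vertex following its mechanism can tell from each free parent whether that parent was constant, drawn by a rule, or generated by a mechanism. It recovers the parent's version and the associated $\zeta$ variables. It therefore knows its own version $t$ and $\zeta_{\an(t)\setminus\{t\}}$, without being told the arm. On inputs that code no version, let it use a fixed law. This defines one relaxed mechanism for each vertex, and hence a family $P'\in\M^\dagger$.

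\emph{Step 5: $P'=P$.} Fix $\delta<1$. On each $Z_t$, choose a finite continuous partition of unity $(w_{t,j})_j$, with $w_{t,j}$ supported within distance $\delta$ of $z_j$. Replace the kernel at input $z$ by the mixture of the kernels at the $z_j$, with weights $w_{t,j}(z)$. Do this in the network generating $P^m$ and in the network generating $P'$. By \eqref{eq:regular}, uniform continuity of $g$ and the coupling bound, all arm laws change by an amount that tends to zero with $\delta$, uniformly in $m$.

After this replacement, the mean of a continuous function $f$ of the measured variables in arm $e$ is
\[
\E\Big[f(X^e)\prod_{t\in T_e}\sum_j w_{t,j}\{z_t(e,X^e)\}\,\ell_{t,j}\Big].
\]
Here $T_e$ contains the nonconstant versions in arm $e$, the vector $X^e$ contains the values of its measured versions, and $z_t(e,X^e)$ is the input of $t$. The expectation is under the reference law of $W$ for $P^m$, and under the limit law of $W$ for $P'$. The integrand is the same bounded continuous function of $W$ in both cases. Letting $m\to\infty$ and then $\delta\to0$ gives $P'=P$.
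\end{proof}

\section{The relaxed model is indistinguishable from the model}\label{app:mixture}

\begin{proposition}\label{prop:mixture}
Let $P\in\M^\dagger$ have densities in a possibly empty set $\Arms_0$ of arms. For every $n$ and $\epsilon>0$, there are finitely many families $P^\sigma\in\M_+$ such that $d(P^\sigma,P)<\epsilon$ for every $\sigma$ and, for uniformly distributed $\sigma$,
\[
\TV\Big\{\E_\sigma\bigotimes_{e\in\Arms_0}(P_e^\sigma)^{\otimes n},\ \bigotimes_{e\in\Arms_0}P_e^{\otimes n}\Big\}<\epsilon.
\]
\end{proposition}

\begin{proof}
Fix relaxed mechanisms and rules $g$ that generate $P$. The \emph{state} of a vertex is $(X_v,U_v)$ if it is continuous, and $X_v$ otherwise.

\emph{Step 1: rounding.} Partition the range of each continuous variable into congruent cubes of side $\delta$, called cells. The cells of a finite variable are its values. To \emph{round} a network, let all regular edges and all rules read the centers of cells, and let every rule with a Lebesgue density redraw its output uniformly within its cell.

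Rounding changes each arm law by at most some $\beta(\delta)$ that tends to zero with $\delta$ and depends only on $\G$, $\omega$ and $g$. This follows from the coupling bound. For the outputs of rules, note that cell averages of a density converge to it in $L^1$, uniformly on compact sets of densities. We now round the network generating $P$.

\emph{Step 2: finite messages.} Fix $\tau>0$. Working backwards through the vertices, we replace the state of each vertex by a finite symbol.

Suppose that all vertices after $v$ have been treated, so that every free child reads the state of $v$ through a finite partition. Let the symbol $b_v$ record the block in the common refinement of these partitions and, if $v$ is measured, of the partition into cells. Nothing later depends on the state except through $b_v$.

As a function of the regular input $z$, the law of $b_v$ under its mechanism belongs to the set $\mathcal K$ of maps into probability vectors that satisfy \eqref{eq:regular} and \eqref{eq:overlap}. This set is compact in the uniform metric. The mechanism is a Borel map from the states of the free parents into $\mathcal K$. Approximate it by a $\mathcal K$-valued map with finitely many values. Then approximate the level sets by finite unions of measurable rectangles, under the sum over arms of the laws of these states. We obtain a $\mathcal K$-valued map that reads each free parent through a finite partition, with expected uniform error at most $\tau$ in every arm. Use this map to generate $b_v$.

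At the end we have mechanisms $k_v(b_v\mid z,b_{F(v)})$ that satisfy \eqref{eq:regular} and \eqref{eq:overlap}. The law of the vector of cells has changed by at most $|V|\tau$. When a rounded rule draws $X_v$ from a density, its state is uniform given its cell $c$. The symbol then has a conditional law $q_v(\cdot\mid c)$ that depends on neither the arm nor the input. If $v$ never follows such a rule, let $q_v(\cdot\mid c)$ be uniform on the symbols belonging to $c$.

\emph{Step 3: encoding.} Split each cell $c$ of each continuous variable into $N$ subcells of equal volume. Color the labels $1,\dots,N$ with the symbols belonging to $c$. For all large $N$ we can arrange that the color frequencies are within total variation $\tau$ of $q_v(\cdot\mid c)$, and that each is at least some $\gamma>0$ that does not depend on $N$. Let $\sigma$ consist of independent uniform bijections from labels to subcells, one for each pair $(v,c)$.

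For fixed $\sigma$, define mechanisms on the original graph as follows. A vertex decodes the symbols of its free parents and draws $b_v$ from $k_v$, using the exact values of its regular parents. A continuous vertex then outputs a uniform point in the subcells of color $b_v$. An unmeasured vertex outputs a uniform point in an interval reserved for $b_v$, and a finite vertex outputs its value. A continuous value is decoded as the color of its subcell, except that each of the finitely many assigned constants $x$ is decoded as the symbol of $(x,0)$. Finally, mix each mechanism with the uniform law, with weight $\tau$.

These operations preserve \eqref{eq:regular} and \eqref{eq:overlap}. With the original rules $g$, they define $P^\sigma\in\M_+$.

\emph{Step 4: comparison.} Let $\tilde P^\sigma$ be obtained by rounding this network and omitting the uniform mixture. In each arm it is within $\beta+|V|\tau$ of $P^\sigma$. Under $\tilde P^\sigma$, the joint law of the cells and labels does not depend on $\sigma$. Given them, positions within subcells are independent and uniform. The law of the cells is within $|V|\tau$ of the one in Step 2, and hence within $\beta+2|V|\tau$ of the one under $P$. It follows that $d(P^\sigma,P)\to0$ as $\delta,\tau\to0$, uniformly in $\sigma$ and $N$.

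Consider all $M=n|\Arms_0|$ subjects, ignoring coordinates that are set to constants. The probability that two subjects share a cell and a label at some continuous vertex is at most $|V|M^2/(\gamma N)$. Given distinct labels, averaging over $\sigma$ samples subcells uniformly without replacement. This is within $|V|M^2/N$ of sampling with replacement, which makes all positions independent and uniform within their cells.

Let $P_e^\delta$ be $P_e$ with its nonconstant continuous coordinates redrawn uniformly within their cells. The distance in the proposition is at most
\[
M\Big\{2\beta(\delta)+3|V|\tau+\max_{e\in\Arms_0}\TV(P_e^\delta,P_e)\Big\}+\frac{2|V|M^2}{\gamma N}.
\]
The maximum tends to zero with $\delta$ because these arms have densities. Choose $\delta$, then $\tau$, and then $N$.
\end{proof}

\section{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Proposition \ref{prop:mixture}, with $\Arms_0$ empty, shows that $\M^\dagger$ lies in the closure of $\M_+$. Proposition \ref{prop:closure} shows that the closure of $\M$ lies in $\M^\dagger$. This proves (a).

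For (b), a test of level $\alpha$ over $\M_+$ rejects with probability at most $\alpha$ under the mixture in Proposition \ref{prop:mixture}. Its power at $P$ is therefore at most $\alpha+\epsilon$, for every $\epsilon>0$.

For (c), group the subjects into $n$ independent blocks, each containing one subject from every arm. Under any family $P$, we have $\E\,d(\hat P,P)^2\le1/(4n)$, and changing one block changes $d(\hat P,P)$ by at most $1/n$. The bounded differences inequality gives
\begin{equation}\label{eq:concentration}
\Pr\Big\{d(\hat P,P)\ge\frac1{2\sqrt n}+x\Big\}\le e^{-2nx^2},\qquad x\ge0.
\end{equation}
This proves that the test has level $\alpha$. If $P\notin\M^\dagger$, then $\Delta>0$ by (a). Failure to reject implies $d(\hat P,P)\ge\Delta-r_n$. The stated bound follows from \eqref{eq:concentration}, because $r_n\ge1/(2\sqrt n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ci}]
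Let $x=\psi(P')$, where $P'\in\M^\dagger$ agrees with $P$ in the observed arms. Apply Proposition \ref{prop:mixture} to $P'$. By continuity of $\psi$, we can arrange that $|\psi(P^\sigma)-x|<\epsilon$ for every $\sigma$, while the mixture is within $\epsilon$ of the law of the data. An honest set thus comes within $\epsilon$ of $x$ with probability at least $1-\alpha-\epsilon$ under $P$. Since the set is closed, letting $\epsilon\to0$ proves (a).

Inequality \eqref{eq:concentration} also holds for $d_0$, which gives the coverage in (b). By Theorem \ref{thm:main}(a), $\M^\dagger$ is compact. Its subset on which $\psi$ is at distance at least $\epsilon$ from $\Psi(P)$ is also compact, and $d_0(P,\cdot)$ has no zero there. If this subset is nonempty, $d_0(P,\cdot)$ therefore has a positive minimum on it. The claim follows because $d_0(\hat P,P)+r_n\to0$ in probability.
\end{proof}

\section{Proofs of the corollaries}

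\begin{proof}[Proof of Corollary \ref{cor:dsep}]
(a) Every law in $\M^\dagger$ is a margin of a law that is Markov with respect to $\G^\dagger$. This gives the first claim by Theorem \ref{thm:main}(c).

For the second, make every vertex of $\G^\dagger$ binary. For Lebesgue almost all conditional probability tables, the only conditional independences are those given by d-separation \cite{meek}. Choose such tables with all entries within $\epsilon$ of $1/2$. For continuous $v$, let the companion be the bit at $v^*$. Draw $X_v$ uniformly subject to its first coordinate lying in $[0,1/3]$ or $[2/3,1]$, according to the bit at $v$. Regular children decode this bit by a $3$-Lipschitz function into $[0,1]$ and interpolate their tables multilinearly. Finite variables use two of their values, and children treat any other value as one of these two.

The mechanisms are $6\epsilon|V|$-Lipschitz, and $\omega(r)\ge r\omega(1)$ on $[0,1]$. Thus \eqref{eq:regular} and \eqref{eq:overlap} hold for small $\epsilon$. Each measured variable consists of its bit and independent noise, so the law has a density and violates the independence. Theorem \ref{thm:main}(b) applies.

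(b) The Markov property says that each $v$ is independent of its other predecessors given $\pa(v)$. By (a), we must determine when these statements are d-separations in $\G^\dagger$. Only vertices $u$ and $u^*$ with $u$ no later than $v$ are relevant.

Suppose that \eqref{eq:full} holds. A path from $v$ to a predecessor outside $\pa(v)$ must leave the set $\{v\}\cup\{c^*:c\in C(v)\}$. It can do so along $c^*\to c$ with $c\ne v$ continuous, along an edge out of a finite $c\ne v$, or along $c^*\leftarrow u$ with $u$ a regular parent of $c$. In the first two cases $c$, and in the third case $u$, is a non-collider in $\pa(v)$. The path is blocked.

If \eqref{eq:full} fails, take a shortest path $v,c_1,\dots,c_k,w$ among these vertices that ends outside $\{v\}\cup\pa(v)$ and whose edges are free, except possibly for a last regular edge out of $w$. Then every $c_i$ is in $\pa(v)$. Consider the corresponding path in $\G^\dagger$. If $c_i$ is continuous, then $c_i^*$ is not conditioned on but its child $c_i$ is, so the path is open there. If $c_i$ is finite, both path edges point into it, so it is a conditioned collider. Hence $v$ and $w$ are d-connected given $\pa(v)$.
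\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:roots}]
In the relaxed model, $X_v$ is a function of independent noises at $v$ and its ancestors. Assign the noise of each non-root vertex to one of its root ancestors. This gives the stated representation. Conversely, the companions can pass each $\xi_r$ to all descendants of $r$. Theorem \ref{thm:main} proves the first claim, and a single source can generate any law.

The relaxed model is thus determined by the sets consisting of a root and its descendants. Join two vertices if they lie in a common such set, which is exactly when $\G$ does not imply their marginal independence. The closed neighborhood of a root is its own set, and every closed neighborhood is a union of these sets. No such set contains another. They are therefore exactly the minimal closed neighborhoods, and are determined by the marginal independences. If two graphs differ in a marginal independence, Corollary \ref{cor:dsep}(a) gives a law that is refutable for one and irrefutable for the other.
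\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cse}]
Assume (i), and consider any member of $\M^\dagger$. If the edges into $Y$ are regular, its mechanism reads only its measured parents. If instead all intermediate variables are modelled, then $Y$ is the only variable that reads companions. Those of $L_1,\dots,L_K$ are independent noise, and that of $L_0$ is independent of the treatments and the remaining history given $L_0$. In either case \eqref{eq:dismissible} holds, so Theorem \ref{thm:main}(c) gives (ii).

Furthermore, the law of $(\overline L_K,\overline D_{K+1})$ does not depend on $A_Y$. In arm $(A_Y,A_D)=(1,0)$ it equals the law in arm $(0,0)$, while the conditional law of $Y$ among survivors equals that in arm $(1,1)$. With positive densities, this determines $\psi$. Theorem \ref{thm:ci}(b) gives (iii).

Now suppose that (i) fails. Then $Y$ and at least one intermediate variable are unrestricted. Let $C$ equal $A_D$ with probability $1/2+\epsilon$ and $1-A_D$ otherwise, where $\epsilon>0$ is small enough for \eqref{eq:overlap}.

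If some $L_k$ with $k\ge1$ is unrestricted, let it be uniform with companion $C$, and let $Y=C$ among survivors. Otherwise some $D_k$ is unrestricted. Let the companion of $L_0$ contain an independent fair bit $B$, and put $D_k=B\oplus C$ and $Y=B$, so that again $Y=C$ among survivors. Give the modelled variables any admissible rules, and let all other variables be uniform.

In both cases $C$ is independent of the measured history given $A_D$. The resulting family belongs to $\M^\dagger$, has densities and violates \eqref{eq:dismissible}. By Theorem \ref{thm:main}(b), (ii) fails.

The same laws in the two arms with $A_Y=A_D$ arise from a member of $\M$ with positive densities: make the chosen intermediate variable uniform, and let $Y$ among survivors equal $A_Y$ with probability $1/2+\epsilon$. If $s>0$ is the probability of survival under $A_D=0$, the two families give $\psi=(1/2-\epsilon)s$ and $\psi=(1/2+\epsilon)s$. By Theorem \ref{thm:ci}(a), the closure of every honest confidence set contains both values with probability at least $1-2\alpha>0$, for all $n$. Hence (iii) fails.
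\end{proof}

\end{document}
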